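# The Most Informative Group Tests at High and Low Prevalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ items is defective independently with probability $\delta$, and $t$ noiseless pooled tests are chosen in advance. Many impossibility results in group testing come from bounding the joint entropy of the outcomes. We ask what the maximum of this entropy is and which designs attain it, and we answer in two regimes.

(i) For $n/2<t<n$, disjoint pools are optimal if and only if $\delta\ge 1-1/\sqrt2$. At and above this cutoff we obtain the maximum exactly, for all $n$ and $t$.

(ii) If $\delta\to0$, $\delta^2n\to\infty$ and $t\sim c\delta n/\ln 2$ for a fixed $c>0$, the maximum is $t\ln2-(\phi(c)+o(1))\delta^2n$ nats, with $\phi$ explicit. It is attained to this order by disjoint unions of single pools and Steiner systems, the latter padded with a vanishing fraction of items that are tested once. For integer $c\ge2$, every design attaining it has nearly the local structure of a union of Steiner systems, and regular designs of large girth are strictly worse.

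## 1 Introduction

An experiment with a fixed budget should reveal as much as possible about the unknown. For linear measurements, this aim leads to the classical theory of optimal design. Group testing, introduced by Dorfman [6], is a basic non-linear case. A test is applied to a pool of items, and it reports only whether the pool contains a defective.

Our version of the problem is fixed by three choices.

1. **Adaptivity.** All $t$ pools are chosen in advance, and the outcomes $\mathbf Y$ are noiseless.
2. **Statistics of the defectives.** The status vector $\mathbf X$ has i.i.d. Bernoulli($\delta$) entries.
3. **Objective.** We maximize $I(\mathbf X;\mathbf Y)=H(\mathbf Y)$, and write $H^*(n,t,\delta)$ for the maximum.

Agarwal, Jaggi and Mazumdar [1] observed that the bound of one bit per test is loose, because tests that share items are correlated. They used the Madiman–Tetali inequalities [10] to bound $H(\mathbf Y)$, and deduced lower bounds on the number of tests for exact recovery. Aldridge [3] then proved, without using entropy, that vanishing error needs $n$ tests at every constant $\delta$. The exact-recovery threshold for $n^\theta$ defectives was found in [4].

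These results leave $H^*$ itself undetermined, although by [3] fewer than $n$ tests can give only partial information. Information has served as a design criterion since Sobel and Groll [12], and Abraham, Bécigneul and Schölkopf [2] maximize it by heuristic search on small instances. Detection problems for particular random designs in sparse regimes are studied in [5, 13]. We know of no earlier sharp bound on $H^*$ beyond the cases settled by the entropy of a single test or of $\mathbf X$. Table 1 summarizes the position, with $h_j=H((1-\delta)^j)$ and $\delta^\star=(3-\sqrt5)/2$.

| Regime | From [1] | This paper |
|---|---|---|
| $\delta\ge\delta^\star$ | $H^*=\min(t,n)h_1$ | – |
| $1-1/\sqrt2\le\delta\le\delta^\star$, $n/2\le t\le n$ | $H^*\le\min(th_2,nh_1)$ | $H^*=(2t-n)h_1+(n-t)h_2$ |
| $\delta\to0$, $\delta^2n\to\infty$, $t\sim c\delta n/\ln2$ | certified loss is $O(\delta^3n)$ | loss is $(\phi(c)+o(1))\delta^2n$ |

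*Table 1. The maximum entropy. The loss is $t\ln2-H^*$, in nats.*

### 1.1 Contributions and Techniques

Theorem 1 finds the prevalence below which it pays to put an item in two pools. The cutoff is $1-1/\sqrt2\approx0.293$. Between this value and Ungar's cutoff $\delta^\star$ [14], disjoint pairs and singletons are optimal. The same interval appears in a different problem: it is where pairwise testing is optimal among nested adaptive algorithms [16].

Our main result, Theorem 6, concerns small $\delta$ with $t$ proportional to the expected number of defectives. Balanced pools have about $\ln2/\delta$ items, so an item lies in $c=t\ln2/(\delta n)$ of them on average. Define
$$G(x)=\int_0^1\frac{ux}{1+ux}\,du=1-\frac{\ln(1+x)}x,\qquad \phi(w)=\frac{w\,G((w-1)\ln2)}{2\ln2}+\frac12\sum_{j\ge3}\binom wj \tag{1}$$
for integers $w\ge0$, and extend $\phi$ by linear interpolation. This is the constant in Table 1.

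One might expect the best design to spread its overlaps out, as a graph of large girth does. In fact it should concentrate them. The tests should form separate groups of size $\Theta(1/\delta)$ in which *every* two tests share exactly one item, as the points of a Steiner system do. The reason is that the neighbours of a test predict it less well when they are correlated with each other. Theorem 7 shows that for integer $c\ge2$ this local structure is nearly forced.

Steiner systems are familiar from zero-error group testing [7, 9], where there are fewer defectives than tests per item. Here each system contains $\Theta(1/\delta)$ defectives, while the number of tests per item stays bounded.

For the upper bound on entropy we apply the chain rule in a random order, an idea from Radhakrishnan's proof of Bregman's theorem [11]. Conditioning on earlier tests was also suggested in [1]. For the lower bound we let defectives arrive in continuous time and estimate the growth of entropy, in the spirit of Yau's relative entropy method [17].

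Section 2 gives the results, Section 3 compares them with earlier bounds, and Section 4 lists open questions. Three calculations are deferred to the appendix.

## 2 Entropy Bounds for Nonadaptive Group Testing

### 2.1 Notation and Model

Let $q=1-\delta$. Test $a$ has pool $R_a$ of size $r_a$ and outcome $Y_a=\max_{i\in R_a}X_i$. An empty pool is negative. Item $i$ lies in the set $S_i$ of tests, and $w_i=|S_i|$. For a set $C$ of tests, $\lambda_C$ is the number of items common to all of them, and $\lambda_{ab}=\lambda_{\{a,b\}}$.

We write $H$ both for entropy and for the binary entropy function. We use nats, except where bits are specified. The *deficit* of a design is
$$D=t\ln2-H(\mathbf Y).$$
Deleting a test cannot increase the deficit. For non-empty tests put
$$p_a=\Pr(Y_a=1),\qquad \omega_a=\frac{1-p_a}{p_a},\qquad \chi_a=\frac{Y_a-p_a}{\sqrt{p_a(1-p_a)}},\qquad \chi_C=\prod_{a\in C}\chi_a .$$
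For $a\ne b$ let $\rho_{ab}=\mathbb E\chi_a\chi_b$, and let $x_b=\sum_{a\ne b}\rho_{ab}$.

### 2.2 Disjoint Pools

If $\delta\ge\delta^\star$, no test has entropy above $h_1$ [1], so $H^*=\min(t,n)h_1$ and individual tests are optimal. We treat smaller $\delta$.

**Theorem 1.**

(a) *If $1-1/\sqrt2\le\delta\le\delta^\star$, then for all $n$ and $t$,*
$$H^*(n,t,\delta)=\min\{th_2,\ (2t-n)h_1+(n-t)h_2,\ nh_1\},$$
*and disjoint pools of size at most two attain this value.*

(b) *If $0<\delta<1-1/\sqrt2$ and $n/2<t<n$, no design with disjoint pools is optimal.*

*Proof.* (a) For $t\le n/2$ use $t$ pairs. For $n/2\le t\le n$ use $n-t$ pairs and $2t-n$ singletons. For $t\ge n$ test individually. These designs attain the three values.

Since $\delta\le q^2\le1/2$, we have $h_j\le h_2$ for all $j$. So $th_2$ and $nh_1$ are upper bounds. Put $\mu=h_2-h_1\ge0$ and $\nu=2h_1-h_2>0$, so that $\nu+\mu=h_1$ and $\nu+2\mu=h_2$. It remains to prove
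$$H(\mathbf Y)\le\nu t+\mu n. \tag{2}$$
We use induction on $n$, the case $n=0$ being trivial.

*Reductions.* If some pool is $\{i\}$, conditioning on $X_i$ gives $H(\mathbf Y)\le h_1+\nu(t-1)+\mu(n-1)$, which is (2). So assume that there are no singletons.

Let $\pi_i$ be the probability that every test of $i$ contains another defective. Then $I(X_i;\mathbf Y)\le I(X_i;\mathbf Y\mid (X_j)_{j\ne i})=h_1(1-\pi_i)$. Given $X_i=1$, the $w_i$ tests of $i$ are constant. Applying the induction hypothesis to $H(\mathbf Y\mid X_i)$ therefore gives
$$H(\mathbf Y)\le\nu t+\mu n+\nu(1-\delta w_i)-h_1\pi_i .$$
This proves (2) if some $w_i\ge4$. Call an item *free* if it lies in no pool of size two. If a free item has $w_i=3$, positive correlation [3, Lemma 4] gives $\pi_i\ge(1-q^2)^3\ge1/8>1-3\delta$, and (2) follows again. So assume that each free item lies in at most two tests.

*Pairs.* The pools of size two form a multigraph on the non-free items. Consider a component with $n'$ vertices and $t'$ edges. If $t'\ge n'$, its entropy is at most $n'h_1\le\nu t'+\mu n'$. Otherwise it is a tree. For adjacent edges $a,b$,
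$$H(Y_a\mid Y_b)=q^2h_1+(1-q^2)H\!\left(\frac{q^2}{1+q}\right)\le h_1,$$
because $q^2\le1/2$ is equivalent to $q^2/(1+q)\le\delta$. So the tree has entropy at most $h_2+(t'-1)h_1=\nu t'+\mu n'$.

*Larger pools.* Order the tests by increasing size. Each free item gives a share $0.51$ to its first test and $0.49$ to its second. Let $\theta_a$ be the total received by $a$. Appendix A.1 shows that whenever $r_a\ge3$,
$$H(Y_a\mid\text{earlier tests})\le\nu+\theta_a\mu. \tag{3}$$
The shares sum to at most the number of free items, so the chain rule gives (2).

(b) Take a best design with disjoint pools. Splitting a pool or testing an unused item does not lower the entropy, so we may assume that no pool is empty. As $n<2t$, some pool $a$ is a singleton. As $n>t$ and $h_2>h_1$, some pool $b$ has size $r\ge2$.

Add one item of $b$ to $a$. If $Y_b=0$, the new test $a$ has conditional entropy $h_1$. If $Y_b=1$, it is negative with probability $\xi=q^2(1-q^{r-1})/(1-q^r)$. Since $q^2>1/2$, we have $1-q<q^2/(1+q)\le\xi<q$. Hence $H(\xi)>h_1$, and the joint entropy has increased. ∎

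### 2.3 Moments of the Outcomes

Both bounds at low prevalence use the following expansion. For a set $C$ of at least two tests, let $\eta_C=\delta\max_{a\ne b\in C}\lambda_{ab}$.

**Lemma 2.** *We have $\rho_{ab}=\sqrt{\omega_a\omega_b}\,(q^{-\lambda_{ab}}-1)\ge0$. Suppose that $\delta\le1/2$, that $|C|\ge2$ is bounded, and that the $p_a$ are bounded away from $0$ and $1$. Then*
$$\mathbb E\chi_C=\delta\lambda_C\prod_{a\in C}\sqrt{\omega_a}+O(\eta_C^2),$$
*and $\mathbb E\chi_A\chi_{A'}=\mathbf 1[A=A']+O(\eta_C)$ whenever $A\cup A'=C$. Items that lie in only one test may have other defect probabilities.*

*Proof.* Write $\chi_a=\sqrt{\omega_a}\,\big(1-\frac{1-Y_a}{1-p_a}\big)$ and expand:
$$\mathbb E\chi_C=\prod_{a\in C}\sqrt{\omega_a}\sum_{B\subseteq C}(-1)^{|B|}q^{-m(B)},\qquad m(B)=\sum_i(|S_i\cap B|-1)_+ .$$
This gives the formula for $\rho_{ab}$. In general $\delta m(B)=O(\eta_C)=O(1)$, so $q^{-m(B)}=1+\delta m(B)+O(\eta_C^2)$. Now
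$$(|S_i\cap B|-1)_+=|S_i\cap B|-1+\mathbf 1[S_i\cap B=\emptyset].$$
The alternating sum kills the first two terms and turns the third into $\mathbf 1[C\subseteq S_i]$. This proves the expansion. The last claim follows from it and from $\chi_a^2=1+(\omega_a^{1/2}-\omega_a^{-1/2})\chi_a$. ∎

### 2.4 Upper Bound via a Random Ordering

Given a test $a$ and $u\in[0,1]$, let $B$ contain each other test independently with probability $u$. A *predictor* $F_a$ is a function of $u$, $B$ and $\mathbf Y_B$. Expectations involving a predictor include the choice of $B$.

**Lemma 3.** *Every design satisfies $D\ge2\sum_a(p_a-\frac12)^2$. If no test is empty, then for any predictors,*
$$D\ge2\sum_ap_a(1-p_a)\int_0^1\mathbb E[2\chi_aF_a-F_a^2]\,du. \tag{4}$$
*The predictor $L_a=\sum_{b\in B}z_{ab}\chi_b$, with $z_{ab}=\rho_{ab}/(1+ux_b)$ and $z_{aa}=0$, satisfies*
$$\mathbb E[2\chi_aL_a-L_a^2]=\sum_{b\ne a}\frac{u\rho_{ab}^2}{1+ux_b}+u^2\sum_{b<b'}\rho_{bb'}(z_{ab}-z_{ab'})^2. \tag{5}$$

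*Proof.* Give the tests independent uniform arrival times in $[0,1]$. Apply the chain rule in order of arrival and average, to get
$$D=\sum_a\int_0^1\mathbb E_B[\ln2-H(Y_a\mid\mathbf Y_B)]\,du .$$
By Pinsker's inequality, the term in brackets is at least
$$2\,\mathbb E\big(\Pr(Y_a=1\mid\mathbf Y_B)-\tfrac12\big)^2=2(p_a-\tfrac12)^2+2p_a(1-p_a)\,\mathbb E\big(\mathbb E[\chi_a\mid\mathbf Y_B]\big)^2 .$$
Both inequalities follow, using $y^2\ge2yF-F^2$ for the second.

The left side of (5) equals
$$u\sum_{b\ne a}(2\rho_{ab}z_{ab}-z_{ab}^2)-u^2\sum_{b\ne b'}\rho_{bb'}z_{ab}z_{ab'} .$$
The last sum is $\sum_bx_bz_{ab}^2-\sum_{b<b'}\rho_{bb'}(z_{ab}-z_{ab'})^2$. Substituting $z_{ab}$ gives (5). ∎

The second term of (5) penalizes every triple in which $b$ overlaps both $a$ and $b'$ while $a$ and $b'$ are disjoint. This suggests the construction that follows.

### 2.5 Steiner Testing Matrix

A Steiner system $S(2,w,v)$ is a family of $w$-subsets (blocks) of $v$ points such that every two points lie in exactly one block. By Wilson's theorem [15], for fixed $w\ge2$ one exists for all sufficiently large $v\equiv1\pmod{w(w-1)}$.

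Fix $w\ge2$ and $\varepsilon\in(0,1/2)$, and let $\tau=\ln(1/q)$. Choose a multiple $k$ of $w$ with $k\tau=\ln2-\varepsilon+O(\delta)$, and put $v=(w-1)k+1$. Take any $S(2,w,v)$, with points as tests and blocks as items. Each test then contains $k$ items. Pad each test with $\lceil\varepsilon/\tau\rceil$ further items that lie in no other test.

**Theorem 4.** *As $\delta\to0$, this design uses $(\frac{\ln2}w+O(\varepsilon)+o(1))/\delta$ items per test. Its deficit per test is at most $(\frac{\ln2}w\phi(w)+O(\varepsilon)+o(1))\delta$. The constants in $O(\varepsilon)$ depend only on $w$.*

*Proof.* The item count is immediate. Below, constants in terms involving $k$ may depend on $w$ and $\varepsilon$.

*An interpolation.* Draw the padding items at time $0$. Let each block become defective after an independent exponential time of rate $1/k$. Time $s=k\tau$ gives the true model. At time $s\in[0,k\tau]$, each test is negative with probability $1-p=e^{-\varepsilon'-s}$, where $\varepsilon'=\tau\lceil\varepsilon/\tau\rceil$. Thus $p$ stays bounded away from $0$ and $1$, and $\omega=(1-p)/p$ satisfies $\omega'=-\omega(1+\omega)$. Put $x=(w-1)s\omega$ and
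$$\Gamma(s)=\frac{x-\ln(1+x)}2+\frac{w-1}{2w}\,s^2\sum_{j\ge3}\binom wj\omega^j .$$
We claim that, uniformly in $s$,
$$\frac d{ds}\big[vH(p)-H(\mathbf Y)\big]\le\Gamma'(s)+O(k^{-1/2}). \tag{6}$$
The bracket and $\Gamma$ both vanish at $s=0$. At $s=k\tau$ we have $p=\frac12+O(\delta)$, so $v(\ln 2-H(p))=o(1)$. Also $\Gamma(k\tau)=\frac{w-1}w(\ln2)^2\phi(w)+O(\varepsilon)+o(1)$ and $v\delta\to(w-1)(\ln2-\varepsilon)$. So (6) implies the theorem.

*The growth of entropy.* Let $P$ be the law of $\mathbf Y$ at time $s$. It has full support because of the padding. Write $y\vee S$ for $y$ with the coordinates in $S$ set to $1$. The outcomes form a Markov chain that jumps from $y$ to $y\vee S$ at rate $1/k$, for each of the $vk/w$ blocks $S$. Hence
$$\frac d{ds}H(\mathbf Y)=\frac1k\sum_S\mathbb E\ln\frac{P(\mathbf Y)}{P(\mathbf Y\vee S)}. \tag{7}$$

Fix $S$. Let $\pi$ be a positive probability distribution on $\{0,1\}^S$, which may depend on the outcomes outside $S$. Apply $\ln\xi\ge1-1/\xi$ with $\xi=\frac{P(\mathbf Y)\pi(\mathbf 1)}{P(\mathbf Y\vee S)\pi(\mathbf Y_S)}$. Summing over the values of $\mathbf Y_S$ in $\mathbb E[1/\xi]$ gives
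$$\mathbb E\ln\frac{P(\mathbf Y)}{P(\mathbf Y\vee S)}\ge\mathbb E\left[\ln\frac{\pi(\mathbf Y_S)}{\pi(\mathbf 1)}+1-\frac{\mathbf 1[\mathbf Y_S=\mathbf 1]}{\pi(\mathbf 1)}\right]. \tag{8}$$

*The choice of $\pi$.* Let $\rho=s\omega/k$. For $a\in S$ define $F_a=L+K_a$, where
$$L=\frac\rho{1+x}\sum_{b\notin S}\chi_b,\qquad K_a=\frac sk\sum_{\substack{\text{blocks }S'\ni a\\ S'\ne S}}\ \sum_{\substack{A\subseteq S'\setminus\{a\}\\|A|\ge2}}\omega^{(|A|+1)/2}\chi_A .$$
These depend only on outcomes outside $S$. Put
$$\alpha=\frac{\rho x}{1+x},\qquad\gamma=\frac{s^2}k\sum_{j\ge3}\binom{w-1}{j-1}\omega^j .$$
Appendix A.2 proves the following, each with error $O(k^{-3/2})$. Here $a,a'\in S$, the set $A\subseteq S$ has $|A|\ge2$, and $f$ is a bounded function of $\mathbf Y_S$:
$$\begin{aligned}
&\mathbb EF_aF_{a'}\approx\mathbb EF_a\chi_{a'}\approx\alpha+\gamma\mathbf 1[a=a'], &&\mathbb EF_a\chi_A\approx0,\\
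&\mathbb E[fF_aF_{a'}]\approx\mathbb Ef\cdot\mathbb EF_aF_{a'}, &&\mathbb E|F_a|^3\approx0.
\end{aligned} \tag{9}$$

Let $g=\sum_{a\in S}F_a\chi_a$. Its value at $\mathbf Y_S=\mathbf 1$ is $g_1=\sqrt\omega\sum_aF_a$. Let $U$ be the product Bernoulli($p$) law on $\{0,1\}^S$. Take $\pi=U\cdot(1+g)$ if $\max_a|F_a|$ is below a small constant that ensures $|g|\le1/2$. Otherwise take $\pi=U$. Finally let
$$\zeta=p^{-w}\mathbf 1[\mathbf Y_S=\mathbf 1]=\prod_{a\in S}(1+\sqrt\omega\,\chi_a).$$
By Taylor expansion, the integrand on the right of (8) is
$$\sum_{a\in S}(1-Y_a)\ln\omega+1-\zeta+g-\tfrac12g^2+(\zeta-1)g_1-(\zeta-\tfrac12)g_1^2+O(\max_a|F_a|^3).$$
This also holds in the second case, since the error term then absorbs all terms in $g$ and $g_1$. Take expectations using (9) and Lemma 2. Up to $O(k^{-3/2})$, the right side of (8) is
$$w(1-p)\ln\omega-\frac sk\sum_{j\ge2}\binom wj\omega^j+\frac w2\big[(1+w\omega)\alpha+(1+\omega)\gamma\big].$$

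Insert this in (7), and use $\frac d{ds}H(p)=(1-p)\ln\omega$. Up to $O(k^{-1/2})$, the left side of (6) is at most
$$\left[\frac{(w-1)\omega x}2-\frac{(1+w\omega)x^2}{2(1+x)}\right]+\frac{w-1}w\sum_{j\ge3}\binom wj\omega^j\left(s-\frac{j(1+\omega)s^2}2\right).$$
Since $x'=(w-1)\omega-(1+\omega)x$, the bracket equals $xx'/(2+2x)$. So the two parts are the derivatives of the two parts of $\Gamma$, which proves (6). ∎

The conclusions of Theorem 4 also hold for $w=1$, with a single pool of $\lceil\ln2/\tau\rceil$ items. Its deficit is $O(\delta^2)$.

### 2.6 General Testing Matrix

We now show that no design does better. We first remove irregular tests and items. Let $\Lambda=\ln(1/\delta)$, and call a design *clean* if for all $a$ and $i$,
$$|p_a-\tfrac12|\le\delta^{1/4},\qquad w_i\le\Lambda^2,\qquad\sum_{b\ne a}\lambda_{ab}^2\le\Lambda^3/\delta. \tag{10}$$
The first condition gives $r_a=(1+o(1))\ln2/\delta$ and $\rho_{ab}=(1+o(1))(q^{-\lambda_{ab}}-1)=\Theta(\delta\lambda_{ab})$. Together with the third, it gives $\rho_{ab}=(1+o(1))\delta\lambda_{ab}$. All these estimates are uniform.

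**Lemma 5.** *Suppose $\delta\to0$ and $D=O(\delta t)$. The design can be made clean by deleting $o(t)$ tests and $o(t)$ items, while increasing $D$ by at most $o(\delta t)$.*

*Proof.* By Lemma 3, only $O(\sqrt\delta\,t)$ tests violate the first condition. Delete them, so that $\delta r_a\le1$.

Let $W$ be the set of items with $w_i>\Lambda^2$, and let $N=\sum_{i\in W}w_i$. Conditioning on $\mathbf X_W$ gives $H(\mathbf Y)\le|W|H(\delta)+\sum_aq^{|R_a\cap W|}\ln2$. Therefore
$$D\ge\tfrac12\delta N\ln2-|W|H(\delta),\qquad\text{where }|W|H(\delta)\le2\delta N/\Lambda .$$
It follows that $N=O(t)$, $|W|=o(t)$ and $|W|H(\delta)=o(\delta t)$. Delete $W$. The old outcomes are determined by the new ones and $\mathbf X_W$, so $D$ increases by at most $o(\delta t)$. Delete again the $o(t)$ tests that now violate the first condition.

Now $x_b=O(\Lambda^2)$ for all $b$. So (4) and (5) give $\delta^2\sum_{a\ne b}\lambda_{ab}^2=O(\Lambda^2\delta t)$. Only $O(t/\Lambda)$ tests violate the third condition, and we delete them. ∎

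**Theorem 6.** *Fix $c>0$. Let $\delta\to0$ and $t\ln2/(\delta n)\to c$. Then every design satisfies*
$$H(\mathbf Y)\le t\ln2-(\phi(c)-o(1))\,\delta^2n .$$
*If also $\delta^2n\to\infty$, then*
$$H^*(n,t,\delta)=t\ln2-(\phi(c)+o(1))\,\delta^2n .$$

*Proof. Upper bound.* Note that $\delta^2n=\Theta(\delta t)$. We may assume that $D=O(\delta t)$, and then by Lemma 5 that the design is clean. Fix an integer $J\ge c+3$. In (4) use the predictor $L_a+K_a$, where now
$$K_a=\delta\sum_{A\subseteq B,\ 2\le|A|<J}\lambda_{A\cup\{a\}}\chi_A .$$
Appendix A.3 shows that, uniformly in $u$,
$$\sum_a\mathbb E[2\chi_aK_a-K_a^2-2K_aL_a]\ge(1-o(1))\,\delta^2\sum_{3\le|C|\le J}|C|\,u^{|C|-1}\lambda_C^2-o(\delta t). \tag{11}$$
Add (5) and integrate over $u$. We obtain
$$2D\ge(1-o(1))\left[\sum_{a\ne b}\int_0^1\frac{u\rho_{ab}^2}{1+ux_b}\,du+\delta^2\sum_{3\le|C|\le J}\lambda_C^2+\mathcal E\right]-o(\delta t), \tag{12}$$
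where
$$\mathcal E=\int_0^1u^2\sum_a\sum_{b<b'}\rho_{bb'}(z_{ab}-z_{ab'})^2\,du\ge0 .$$

In a clean design,
$$\rho_{ab}^2\ge(1-o(1))\big[\delta\rho_{ab}+\delta^2\lambda_{ab}(\lambda_{ab}-1)\big]. \tag{13}$$
So the first sum in (12) is at least $(1-o(1))\delta\sum_bG(x_b)$. Up to a factor $1+o(1)$, $x_b$ is the average of $(w_i-1)\ln2$ over $i\in R_b$. The function $G$ is increasing and concave, with $G(0)=0$. Hence the first sum is at least
$$(1-o(1))\frac{\delta^2}{\ln2}\sum_iw_i\,G((w_i-1)\ln2).$$
For the second sum, use $\sum_{|C|=j}\lambda_C^2\ge\sum_{|C|=j}\lambda_C=\sum_i\binom{w_i}j$.

Let $\phi_J$ be $\phi$ with the sum in (1) restricted to $j\le J$. We have shown that
$$D\ge(1-o(1))\,\delta^2\sum_i\phi_J(w_i)-o(\delta t). \tag{14}$$
The sequence $\phi_J(w)$ is strictly convex. Indeed, binomial coefficients are convex in $w$, and
$$w\,G((w-1)\ln2)=w-\int_0^1\frac{w\,du}{1-u\ln2+wu\ln2},$$
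where the integrand is strictly concave for $w\ge0$. The mean of the $w_i$ is $\sum_ar_a/n\to c$, and $\phi_J(c)=\phi(c)$. Jensen's inequality completes the upper bound.

*Construction.* Fix $c'>c$, and write $c'=(1-\theta)w+\theta(w+1)$ with $w=\lfloor c'\rfloor$. Assign a fraction $(1-\theta)w/c'$ of the tests to disjoint copies of the design of Section 2.5 with parameter $w$. Assign the remaining fraction $\theta(w+1)/c'$ to copies with parameter $w+1$. Rounding leaves $O(1/\delta)$ tests over. Make these single pools, at a cost of $O(\delta^{-2})=o(n)$ items.

By Theorem 4 we use at most $(c/c'+O(\varepsilon)+o(1))n$ items, which is fewer than $n$ for small $\varepsilon$. The deficit is at most $(\frac c{c'}\phi(c')+O(\varepsilon)+o(1))\delta^2n$. Let $\varepsilon\to0$ and then $c'\to c$. ∎

The *overlap graph* of a design joins two tests when they share an item. Suppose every item lies in $w$ tests, no two tests share two items, and every two-edge path of this graph closes into a triangle. Then the design is a disjoint union of Steiner systems. Optimal designs nearly have these properties.

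**Theorem 7.** *Fix an integer $w\ge2$. Suppose $\delta\to0$, $t\ln2/(\delta n)\to w$ and $D=(\phi(w)+o(1))\delta^2n$. After deleting $o(t)$ tests and $o(n)$ items:*

1. *every item lies in exactly $w$ tests;*
2. *no two tests share more than one item;*
3. *all but a fraction $o(1)$ of the two-edge paths in the overlap graph close into triangles.*

*Proof.* Make the design clean. Every step from (12) to the end of the upper bound must be tight up to $o(\delta t)$.

The sequence $\phi_J$ is strictly convex and grows at least cubically. So it exceeds a suitable supporting line at $w$ by $\Omega(1+y^2)$ at every integer $y\ne w$. Together with (12) and (13), this gives
$$\sum_{i:\,w_i\ne w}(1+w_i^2)=o(n),\qquad\sum_{a\ne b}\frac{\lambda_{ab}(\lambda_{ab}-1)}{1+x_b}=o(n),\qquad\mathcal E=o(\delta t).$$
By the first relation, $x_b\le w$ for all but $o(t)$ tests. Delete all items of the exceptional tests, all items with $w_i\ne w$, and all items common to two tests with $\lambda_{ab}\ge2$. This removes $o(n)$ items and $o(n)$ edges of the overlap graph, and it gives properties 1 and 2.

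The remaining graph has $\Theta(n)$ edges and degrees $O(1/\delta)$. So it has $\Theta(t/\delta^2)$ two-edge paths. Only $o(n/\delta)=o(t/\delta^2)$ of these have ends joined by a removed edge. Any other path $a,b,b'$ that does not close has $z_{ab'}=0$, $z_{ab}=\Omega(\delta)$ and $\rho_{bb'}=\Omega(\delta)$ in the clean design. It contributes $\Omega(\delta^3)$ to $\mathcal E$, so there are $o(t/\delta^2)$ such paths. ∎

## 3 Discussion and Comparison

**Designs of large girth.** Take a design with constant column weight $w\ge2$ and constant row weight asymptotic to $\ln2/\delta$. Suppose its incidence graph has girth at least $8$. Either $D\ge2\sqrt\delta\,t$ by Lemma 3, or the design is clean. In the second case, run the proof of Theorem 6 with $z_{ab}=\rho_{ab}$. Triangles in the overlap graph arise only from single items, so $\sum_{b\ne b'}\rho_{bb'}z_{ab}z_{ab'}=O(\delta^2)$. In both cases,
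$$D\ge(1-o(1))\,\tfrac12(2^w-w-1)\,\delta^2n .$$
This constant exceeds $\phi(w)$, because $G(x)<x/2$ for $x>0$.

| $w$ | 2 | 3 | 4 |
|---|---|---|---|
| optimal constant $\phi(w)$ | 0.347 | 1.306 | 3.825 |
| lower bound for girth at least 8 | 0.5 | 2 | 5.5 |

This is a comparison of second-order terms: the optimal deficit is $\Theta(\delta)$ per test.

**The bound of [1].** For row weight $k$ and $t/n=w/k$, the bound $n\,g_{\delta,k}(t/n)$ of [1] equals $n/k$ times the entropy of $w$ tests that share one item and are otherwise disjoint. When $q^k=\frac12+O(\delta)$, these $w$ tests have deficit $O(\delta^2)$. The bound therefore certifies a deficit of only $O(\delta^3n)$. Theorem 6 gains a factor of order $1/\delta$ and has the sharp constant.

**Mixed row weights.** The January 2018 version of [1] passes to general matrices through the inequality $H(\mathbf Y)/n\le\max_kg_{\delta,k}(t/n)$. That step places the maximum of a concave function at a vertex of a simplex, and the inequality can fail. At $\delta=0.38$ and $t=3n/4$ its right side is $0.7185$ bits, while Theorem 1 gives $0.7193$ bits. The conclusion drawn there for recovery with vanishing error remains true, by [3]. We do not use that step.

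## 4 Future Work

The padding in Theorem 4 keeps the interpolation away from $p=0$. We expect unpadded Steiner systems to be asymptotically optimal as well, but we have not proved this. We also do not know whether unions of Steiner systems are ever exactly optimal at a fixed small $\delta$.

Intermediate prevalences remain open. The design that beats disjoint pools just below $1-1/\sqrt2$ consists of two tests sharing one item, which is the smallest padded Steiner system. It would be interesting to know whether, for every fixed $\delta$ and $t/n$, the optimal entropy per item is attained as $n\to\infty$ by designs with components of bounded size.

## A Appendix

### A.1 Proof of (3)

Entropies in this subsection are in bits. Put $\bar q=1/\sqrt2$ and $\bar\kappa=\sqrt2-1$. Then $q\le\bar q$ and $\kappa:=q/(1+q)\le\bar\kappa$. First,
$$\nu+\theta\mu\ge0.7448+0.1275\,\theta\qquad(0\le\theta\le1.53). \tag{15}$$
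It suffices to check the two extreme values of $\theta$. At $\theta=0$, use $h_1\ge H(\bar q)>0.8724$ and $h_2\le1$. At $\theta=1.53$ the left side is $0.47h_1+0.53h_2$. This is concave in $q$ on our interval, since there $4q^2H''(q^2)<-5$ and $2H'(q^2)<2$. Its values at the two ends exceed $0.94$.

Let $r=r_a\ge3$. In three cases the conditional entropy is at most $0.71<\nu$.

- If $r\ge5$, then $h_r\le H(\bar q^5)<0.68$.
- If $R_a$ contains a tested pair, then $Y_a$ is determined with probability at least $1-q^2\ge1/2$.
- Suppose $\{i,j\}$ and $\{i',j\}$ are tested, with distinct $i,i'\in R_a$. Exactly one of them is positive with probability $2q^2\delta>0.29$, and then $Y_a=1$.

Otherwise $r\in\{3,4\}$, and the $m$ non-free items of $R_a$ lie in $m$ disjoint tested pairs, each meeting $R_a$ once. Condition on $m'\le m$ of these pairs. If $j$ of them are positive, then $\Pr(Y_a=0)=q^{r-m'}\kappa^j$. For $j\ge1$ this is at most $\bar q^{\,r-m'}\bar\kappa^j<1/2$. Each pair is positive with probability at least $1/2$. This leads to the following table.

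| Case | $\theta_a\ge$ | Upper bound on the conditional entropy | $\nu+\theta_a\mu\ge$ |
|---|---|---|---|
| $r=3$, $m=0$, first test of all its items | 1.53 | $H(\bar q^3)<0.938$ | 0.939 |
| $r=3$, $m=0$, otherwise | 1.47 | $0.354+0.646H(0.2735)<0.901$ | 0.932 |
| $r=3$, $m=1$ | 0.98 | $\frac12+\frac12H(\bar q^2\bar\kappa)<0.868$ | 0.869 |
| $r=3$, $m=2$ | 0.49 | $\frac14h_1+\frac12H(\bar q\bar\kappa)+\frac14H(\bar q\bar\kappa^2)<\frac14h_1+0.570$ | $\frac14h_1+0.589$ |
| $r=3$, $m=3$ | 0 | $\frac38H(\bar\kappa)+\frac12H(\bar\kappa^2)+\frac18H(\bar\kappa^3)<0.744$ | 0.7448 |
| $r=4$, $m\le1$ | 1.47 | $H(\bar q^4)<0.812$ | 0.932 |
| $r=4$, $m\ge2$ | 0 | $\frac14+\frac12H(\bar q^2\bar\kappa)+\frac14H(\bar q^2\bar\kappa^2)<0.724$ | 0.7448 |

In row 2 we condition on an earlier triple that overlaps $a$. It is negative with probability $q^3<0.354$. When it is positive, $\Pr(Y_a=0)\le q^3(1-q^2)/(1-q^3)<0.2735$.

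Rows 3, 4 and 7 use $m'=1,2,2$ respectively. There the entropy bounds decrease with $j$, so we may replace the law of $j$ by Binomial$(m',\frac12)$. For row 4, note that $\bar q\bar\kappa=1-\bar q$. Row 5 uses $\Pr(j=1)\le3/8$, $\Pr(j=3)\ge1/8$, and the fact that $j=0$ determines $Y_a$.

The last column comes from (15), except in row 4, where $\nu+0.49\mu\ge1.51h_1-0.51$. This proves (3). ∎

### A.2 Proof of (9)

At time $s$ a block is defective with probability $s/k+O(k^{-2})$, and every $\lambda_{ab}$ equals $1$. For bounded $|C|\ge2$, Lemma 2 gives
$$\mathbb E\chi_C=\frac sk\,\omega^{|C|/2}\,\mathbf 1[C\text{ lies in a block}]+O(k^{-2}).$$
Each of $L$ and $K_a$ has $O(k)$ terms, with coefficients $O(1/k)$. The next four statements hold with error $O(k^{-2})$.

- Since $\rho v=x+O(1/k)$, we have $\mathbb EL\chi_a=\alpha$ and $\mathbb EL^2=\frac{\rho^2}{(1+x)^2}(v+v^2\rho)=\alpha$.
- A set occurring in $K_a$ lies in a unique block, which meets $S$ only in $a$. So $\mathbb EK_a\chi_{a'}=\gamma\mathbf 1[a=a']$.
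- In $LK_a$ and $K_aK_{a'}$, only $O(k)$ pairs of sets intersect or lie in a common block. Each such pair has $\mathbb E\chi_A\chi_{A'}=\mathbf 1[A=A']+O(1/k)$, and the other pairs give $O(k^{-2})$. Equal sets occur only in $K_a^2$. So $\mathbb ELK_a=0$ and $\mathbb EK_aK_{a'}=\gamma\mathbf 1[a=a']$.
- No block contains two points of $S$ and a point outside $S$. So $\mathbb EF_a\chi_A=0$ for $A\subseteq S$ with $|A|\ge2$.

Changing the status of one item changes at most $w$ outcomes, and so changes $F_a$ by $O(1/k)$. The expected number of defectives is $O(k)$. Hence the Doob martingale of $F_a$ has increments bounded by $b=O(1/k)$ and predictable variation at most $V=O(1/k)$. Freedman's inequality [8] gives
$$\Pr(|F_a-\mathbb EF_a|\ge y)\le2\exp\big(-y^2/(2V+2by)\big).$$
Since $(\mathbb EF_a)^2\le\mathbb EF_a^2=O(1/k)$, it follows that $\mathbb E|F_a|^3=O(k^{-3/2})$.

Finally, let $N$ count the defective items that lie in a test of $S$, so that $\mathbb EN^2=O(1)$. Let $F_a^0$ be the value of $F_a$ when all these items are made non-defective. The family $(F_a^0)_{a\in S}$ is independent of $\mathbf Y_S$, and $|F_a-F_a^0|=O(N/k)$. By Cauchy–Schwarz, $\mathbb E|F_aF_{a'}-F_a^0F_{a'}^0|=O(k^{-3/2})$. This gives the statement about $f$. ∎

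### A.3 Proof of (11)

Let $\tilde O$ hide powers of $\Lambda$. A *term* of $a$ is a pair $(i,A)$ with $i\in R_a$, $A\subseteq S_i\setminus\{a\}$ and $1\le|A|<J$. By (10), each test has $\tilde O(1/\delta)$ terms, each item occurs in $\tilde O(1)$ terms altogether, and $\lambda_{ab}=\tilde O(\delta^{-1/2})$.

Let $N_i$ be the sum of $\lambda_{bb'}$ over pairs $b<b'$ in $S_i$. Then $N_i=\tilde O(\delta^{-1/2})$, and
$$\sum_iN_i=\sum_{b<b'}\lambda_{bb'}^2=\tilde O(t/\delta),\qquad\sum_iN_i^2=\tilde O(t\delta^{-3/2}).$$

Fix a set $B$ for each $a$. Then $K_a$ is the sum of $\delta\chi_A$ over terms with $A\subseteq B$ and $|A|\ge2$. Likewise $L_a$ is a sum of multiples $O(\delta)\chi_A$ over terms with $A\subseteq B$ and $|A|=1$. Put
$$\Sigma_a=\delta^2\sum_{A\subseteq B,\ 2\le|A|<J}\lambda_{A\cup\{a\}}^2 .$$

By Lemma 2, $\mathbb E\chi_aK_a=(1+o(1))\Sigma_a$ with an error $O(\delta^3N_i^2)$ for each term. Summed over all $a$, these errors total $\tilde O(t\delta^{3/2})$.

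Next, $\mathbb E[K_a^2+2K_aL_a]-\Sigma_a$ is a sum of quantities
$$O(\delta^2)\big(\mathbb E\chi_A\chi_{A'}-\mathbf 1[A=A']\big),$$
over pairs of terms $(i,A),(i',A')$ of $a$ with $|A|\ge2$.

There are $\tilde O(\sum_{b\ne a}\lambda_{ab}^2)=\tilde O(1/\delta)$ pairs with $A\cap A'\ne\emptyset$. For each, the factor in parentheses is $\tilde O(\delta^{1/2})$. Summed over $a$, they contribute $\tilde O(t\delta^{3/2})$.

For disjoint $A$ and $A'$, Lemma 2 bounds the quantity by a constant times
$$\delta^3\lambda_{A\cup A'}+\delta^4(N_i^2+N_{i'}^2)+\delta^4\sum_{b\in A,\,b'\in A'}\lambda_{bb'}^2 .$$
We sum each part over $a$ and over pairs of terms.

- The first part counts items $j$ with $A\cup A'\subseteq S_j$. Given $i$, there are $\tilde O(1)$ choices of $(a,A)$. There are then at most $N_i$ choices of $j$, $\tilde O(1)$ choices of $A'$, and $\tilde O(\delta^{-1/2})$ choices of $i'$. The total is $\tilde O(\delta^{5/2}\sum_iN_i)=\tilde O(t\delta^{3/2})$.
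- The second part totals $\tilde O(\delta^3\sum_iN_i^2)=\tilde O(t\delta^{3/2})$.
- The third totals $\tilde O(\delta^4\sum_{b\ne b'}\lambda_{bb'}^2\sum_{a\ne b,b'}\lambda_{ab}\lambda_{ab'})$. The inner sum is $\tilde O(1/\delta)$ by (10) and Cauchy–Schwarz, so this is $\tilde O(t\delta^2)$.

All errors are $o(\delta t)$, whatever the sets $B$. Averaging over these sets turns $\sum_a\Sigma_a$ into $\delta^2\sum_{3\le|C|\le J}|C|u^{|C|-1}\lambda_C^2$, which proves (11). ∎
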